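\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{times,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ASE}{\mathrm{ASE}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\newtheorem{result}{Result}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Time--Memory Trade-off for Estimation in Sparse Low-Rank Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictive subsampling estimates a large network by storing a small anchor and predicting the other vertices from it. We determine how the cost of estimation depends on the amount stored, for algorithms with random access to the adjacency matrix, $M$ bits of working memory, and write-only output. For uniformly sparse generalized random dot product graphs with $n$ vertices, density $\rho$ and bounded condition number, we prove that relative Frobenius error $1/10$ requires reading
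$\Omega\big((n/\rho)\max\{1,(M\rho)^{-1/2}\}\big)$
entries whenever $\log n\le M\le cn$. The bound needs no hardness conjecture, and it holds even if the initial memory is computed from the whole network at no charge. We match it with a new estimator, \texttt{CollideSub}, which replaces edges to the anchor by collisions of random walks. The match, in time and memory, is up to polylogarithmic factors when the average degree is polynomial in $n$. Given read-only random bits, it is up to $n^{o(1)}$ for average degree at least $\log^2 n$. For two-block models with contrast $\epsilon$ we prove a second law. With $m_*=1/(\epsilon^2\rho)$, recovering the blocks takes time $nm_*^2/M$ for $M$ between $\max\{1/\rho,m_*^2/n\}$ and $m_*$, all up to polylogarithmic factors.
\end{abstract}

{\small\textbf{Keywords:} Estimation; Time--space trade-offs; Generalized random dot product graph model; Stochastic blockmodel; Adjacency spectral embedding.}

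\section{Introduction}

Spectral methods give accurate estimates under low-rank network models \citep{lei2015,rubin2022}, but large networks make them expensive. A common response is to run the spectral method on a small part of the network and extend the result. The \texttt{PredSub} estimator of \citet{kumar2026} embeds a random subgraph on $m$ vertices, keeps this embedding as an anchor, and estimates every other latent position from the edges to the anchor. If the edge probabilities are of order $\rho$, their analysis needs $m\rho\gtrsim\log m$. The method then stores about $1/\rho$ numbers and reads about $n/\rho$ entries of the adjacency matrix.

With a much smaller anchor, most vertices have no edge to it and the prediction step fails. This leaves open whether estimation itself needs so large a summary. Another method might compress the anchor, change it as it goes, choose adaptively which entries to read, or estimate many vertices together. Sample complexity cannot decide the question, because about $n/\rho$ entries contain enough information however little is stored. One needs a lower bound on computation that applies to all algorithms.

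In this paper we find the optimal relation between time $T$ and working memory $M$. Under the sparsity and conditioning assumptions of \citet{kumar2026}, and for a fixed small relative error, it is
\begin{equation}\label{eq:law}
T\approx \Psi(M):=\frac{n}{\rho}\,\max\Big\{1,\frac{1}{\sqrt{M\rho}}\Big\}.
\end{equation}
Thus \texttt{PredSub} sits at the corner of the optimal curve. More memory cannot make estimation substantially faster, and any method with substantially less memory is slower. Below the corner, estimation remains possible along the curve $T^2M\approx n^2/\rho^3$.

The exponent $1/2$ has a simple explanation. If the edges found by an algorithm form a forest, they cannot locate many vertices accurately. Locating $k$ vertices requires about $k$ independent cycles, and for $k\le1/\rho$ it takes $\sqrt{k}\,\rho^{-3/2}$ probes to find them. Working on many vertices together is therefore cheaper per vertex, and memory limits how many can be handled together.

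Our contributions are as follows. First, we prove the lower bound in \eqref{eq:law}, with no logarithmic loss, for $\log n\le M\le cn$ and every algorithm with random access to the network and write-only output. Second, we construct an estimator, \texttt{CollideSub}, that attains it. The overhead in time and memory is polylogarithmic if $n\rho\ge n^a$ for some $a>0$. Given read-only random bits, the overhead is $n^{o(1)}$ if $n\rho\ge\log^2n$. Third, we drop the conditioning assumption in the two-block model with contrast $\epsilon$. There the corner moves to $m_*=1/(\epsilon^2\rho)$ and the exponent changes: up to polylogarithmic factors, $TM\approx nm_*^2$ for $\max\{1/\rho,m_*^2/n\}\le M\le m_*$. The same lower bound shows that approximating the leading eigenvector of a sign matrix with a constant spectral gap requires $TM=\Omega(n^3/\log^7n)$ when $\log n\le M\le n/\log^3n$.

In related work, \citet{yun2014a} determine the sampling budget for community recovery with unlimited memory. \citet{menand2026} and \citet{bhattacharjee2026} prove probe lower bounds for eigenvector approximation, also with unlimited memory. \citet{yun2014b} give streaming algorithms for community recovery whose memory is sublinear but at least of order $1/\rho$, up to logarithmic factors. Known memory lower bounds for planted problems, such as those of \citet{dudeja2022} and \citet{garg2026}, concern data read in passes. For clusterable graphs given by adjacency lists, \citet{shen2026} trade memory against query time using random-walk collisions, a statistic that goes back to \citet{goldreich2011}. We know of no earlier matching time--memory bounds for estimating a sparse network under random access.

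Several of our tools come from complexity theory. Cutting a computation into short segments is the method of \citet{borodin1982}. \citet{abrahamson1991} applied it to exact linear algebra; see also \citet{beame2024}. The cost $\rho^{-3/2}$ of finding a first cycle underlies the property-testing lower bound of \citet{bogdanov2004}. Our estimator uses the collision search of \citet{pollard1975} and \citet{vanoorschot1999}, whose time--memory trade-offs were studied by \citet{beame2013} and \citet{dinur2020}. The new work lies in showing that short computations cannot give even approximately correct estimates, except with exponentially small probability, and in obtaining a spectral embedding from collision search.

Section~\ref{sec:method} describes the models and the algorithms. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. The proofs are in the Appendix.

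\section{Methodology}\label{sec:method}

\subsection{Notations}

Logarithms are natural unless marked, $[n]=\{1,\dots,n\}$, and $\one$ is the all-ones vector. We write $\|X\|$, $\|X\|_F$ and $\|X\|_{\max}$ for the spectral, Frobenius and largest-entry norms, $X^+$ for the pseudoinverse, and $X_{U,V}$ for a submatrix. The condition number $\kappa(X)$ is the ratio of the largest to the smallest nonzero singular value. Constants $c,C$ may change from line to line. Throughout, $n$ is sufficiently large, and $\rho,\epsilon,T,M$ may depend on $n$.

\subsection{Statistical framework}

The adjacency matrix $A$ is symmetric with zero diagonal, and the entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. In a generalized random dot product graph, $P=XI_{p,q}X^\top$ has rank $d=p+q$, where $I_{p,q}$ is diagonal with $p$ entries $1$ and $q$ entries $-1$. The adjacency spectral embedding estimate $\hat P_{\ASE}$ keeps the $d$ eigenvalues of $A$ of largest modulus. We write $\rho\in(0,1/2]$ for the density and $D=n\rho$.

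The \emph{two-block model} with contrast $\epsilon\in(0,1/2]$ is the special case
\begin{equation}\label{eq:sbm}
P=\rho\,(\one\one^\top+\epsilon\,\sigma\sigma^\top),\qquad \sigma\text{ uniform on }\{\pm1\}^n .
\end{equation}
For this model we put $m_*=1/(\epsilon^2\rho)$. The \emph{overlap} of $\hat\sigma\in\{\pm1\}^n$ is $|\langle\hat\sigma,\sigma\rangle|/n$.

\subsection{Computational framework}

We use the standard branching program model. A \emph{$(T,M)$-algorithm} has a state of $M$ bits and a read-only string of random bits. At each step it halts, probes one entry of $A$, or writes a record $(i,y_i)$ for one vertex, where $y_i$ has at most $M$ bits. The action is an arbitrary function of the state and the random string. The next state is an arbitrary function of these and of the probed entry. The algorithm makes at most $T$ probes, counted with repetition, and writes one record per vertex, in any order. Records cannot be read back.

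For estimation, $\hat P_{ij}=\phi(y_i,y_j)$ for a fixed function $\phi$. For example, $y_i$ may hold a latent position $\hat x_i$ and a signature, with $\hat P_{ij}=\hat x_i^\top I_{\hat p,\hat q}\hat x_j$. For recovery in \eqref{eq:sbm}, $y_i=\hat\sigma_i$.

The algorithm has a \emph{free anchor} if its initial state may be any function of $A$, the random string and the true parameter. Our lower bounds allow a free anchor and charge only for probes. They therefore apply to the total work of parallel processors that each use $M$ bits and receive a common $M$-bit summary, because such processors can be run in turn with $2M+O(\log n)$ bits. Our algorithms have no free anchor, and we count all their operations.

\subsection{Low-memory estimation with \texttt{CollideSub}}\label{sec:collide}

When the anchor is much smaller than $1/\rho$, almost all rows of $A$ restricted to the anchor are zero. We use instead the matrices
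\[
G^{(\ell)}=n\,(A/D)^\ell ,
\]
which are entrywise close to rank $d$ once $\ell$ is large. Let $r$ be the smallest even integer with $D^r\ge n^4$, and put
\[
\Gamma=n^{1/\log D}\log n .
\]
Note that $\Gamma=O(\log n)$ if $D\ge n^a$, and $\Gamma=n^{o(1)}$ if $D\ge\log^2n$. The method is given $\rho$, the constant $\kappa$ of Section~\ref{sec:well}, and a memory parameter $M\le1/\rho$. For a large constant $C_1=C_1(\kappa)\ge2$, set
\begin{gather*}
m=\lceil\Gamma^{C_1}\rceil,\quad b=\big\lceil\max\{\rho^{-1}\log^2n,\,m^2\}\big\rceil,\quad B=\lceil n/b\rceil,\quad L=\lceil2\kappa b\rho\rceil,\quad \omega=LB/D,\\
k=\min\big\{\max\{\lceil M\rceil,m\},\lfloor b/m\rfloor\big\},\qquad t=\big\lfloor\sqrt{b/(mk)}\big\rfloor,\qquad \tau=\tfrac14(2\kappa^2)^{-4r}.
\end{gather*}
Divide $[n]$ into $B$ intervals of at most $b$ vertices, called buckets. There are three ingredients.

\begin{enumerate}
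\item \textbf{Walks.} A step from a vertex $v$ into a bucket draws $j\in[L]$ uniformly and moves to the $j$th neighbor of $v$ in that bucket. The walk dies if there is no such neighbor. A \emph{walk of length $\ell$ into $\mathcal B$} takes $\ell-1$ steps into independent uniform buckets and a last step into the bucket $\mathcal B$.

\item \textbf{A random map.} Fix a vertex $v_0$, a batch $v_1,\dots,v_k$ (repetitions allowed), lengths $\ell,\ell'$ and a bucket $\mathcal B$. A \emph{sample} consists of a tag and a value. The tag is $0$ with probability $1/2$ and is otherwise uniform on $[k]$. Given tag $s$, run a walk from $v_s$ into $\mathcal B$, of length $\ell$ if $s=0$ and $\ell'$ otherwise. The value is its endpoint or, if it dies, a uniform choice among $b$ dummy symbols. Call the elements of $\mathcal B$, the dummy symbols and $k$ further start symbols \emph{points}. Each point $z$ has its own block of the random string, which determines an independent sample. Write $f(z)$ for its value. The sample is recomputed whenever it is needed.

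\item \textbf{Collision search.} Algorithm~\ref{alg:trial} iterates $f$ and detects when a walk from $v_0$ and a walk from $v_s$ end at the same vertex. The estimate $\hat G^{(\ell+\ell')}_{v_0v_s}$ is the average of $Z_s$ over $m^5$ independent trials, divided by
\[
\chi=\frac{kt^2B}{4n}\,\omega^{-\ell-\ell'} .
\]
\end{enumerate}

\begin{algorithm}[ht]
\caption{One trial of collision search}\label{alg:trial}
\begin{algorithmic}[1]
\State Draw a uniform bucket $\mathcal B$ and set $Z_1=\dots=Z_k=0$.
\State For $i\in[k]$, let $z^i_0$ be the $i$th start symbol and $z^i_u=f(z^i_{u-1})$. Store only the endpoints $z^i_t$.
\For{$j=1$ to $k$}
\State Find the first $t'\le2t$ with $z^j_{t'}=z^i_t$ for some $i\ne j$. If there is none, go to the next $j$.
\State Rerun chains $i$ and $j$ together to find the first $(u,w)$ with $w-u=t'-t$ and $z^i_u=z^j_w$.
\State If $u,w\le t$, $z^i_u\in\mathcal B$, $z^i_{u-1}$ has tag $0$, and $z^j_{w-1}$ has tag $s\ge1$, set $Z_s=1$.
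\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} turns these estimates into an embedding. Like \texttt{PredSub}, it is an out-of-sample extension \citep{levin2021}: one small eigendecomposition is followed by a vector operation for each vertex. Its anchor, however, has only $\Gamma^{O(1)}$ vertices and need not contain any edge.

\begin{algorithm}[ht]
\caption{\texttt{CollideSub}}\label{alg:main}
\begin{algorithmic}[1]
\State Draw anchors $a_1,\dots,a_m$ independently and uniformly from $[n]$.
\State With $(\ell,\ell')=(2r,2r-1)$, compute $m^{-1}\big(\hat G^{(4r-1)}_{a_ia_j}\big)_{i,j}$ and let $\hat N$ be its symmetric part.
\State Let $\hat N_\tau=V\Theta V^\top$ keep the eigenvalues of $\hat N$ of modulus above $\tau$, with signature $(\hat p,\hat q)$.
\For{each batch of $k$ vertices}
\State With $(\ell,\ell')=(r,r)$, compute $\hat g_i=m^{-1/2}\big(\hat G^{(2r)}_{a_ji}\big)_{j\le m}$ for all $i$ in the batch.
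\State Write $\hat x_i=\sqrt\rho\,|\Theta|^{-1/2}V^\top\hat g_i$ and the signature, for all $i$ in the batch.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Recovery under weak signal with \texttt{TwoHopSub}}\label{sec:twohop}

In model \eqref{eq:sbm} with small $\epsilon$, a vertex can have many edges to the anchor and still be poorly classified. We then predict through intermediate vertices whose scores are never stored. This combines the indirect edges of \citet{yun2014b} with the streaming power method of \citet{mitliagkas2013}. We assume that $\rho$ and $\epsilon$ are known numbers of $O(\log n)$ bits.

Let $\bar A=A-\rho\one\one^\top$. For this procedure, let $k$ be the smallest odd integer at least $M$, and put $N=\lceil m_*^2\log^{12}n/k\rceil$ and $J=\lceil\log_2n\rceil$. Fix disjoint intervals $S_0,\dots,S_{J+1}$ of size $k$ and $W_0,\dots,W_J,W',W''$ of size $N$. Starting from $g_0=\one\in\R^{S_0}$, compute
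\[
g_{j+1}=\bar A_{S_{j+1},W_j}\bar A_{W_j,S_j}\,g_j\quad(0\le j\le J),\qquad
\hat\sigma_i=\sign\big(\bar A_{i,W'}\bar A_{W',S_J}\,g_J\big).
\]
For $i\in S_J\cup W'$, use $(W'',S_{J+1},g_{J+1})$ in the last formula instead. The labels are computed in batches of $k$. Each product is accumulated by visiting the $N$ intermediate vertices one at a time, so it takes $O(Nk)$ arithmetic operations on $O(k)$ stored numbers.

\section{Theoretical Results}\label{sec:theory}

\subsection{The optimal trade-off for well-conditioned networks}\label{sec:well}

Fix $\kappa\ge3$. Let $\mathcal P(\rho,\kappa)$ be the set of symmetric $P\in[0,1]^{n\times n}$ that satisfy the following two conditions.

\begin{assumption}\label{ass1}
$\rho/\kappa\le P_{ij}\le\kappa\rho$ for all $i,j$.
\end{assumption}
\begin{assumption}\label{ass2}
$\kappa(P)\le\kappa$.
\end{assumption}

These are the uniform sparsity and conditioning assumptions of \citet{kumar2026}. They place the nonzero singular values of $P$ in $[D/\kappa^2,\kappa D]$. Since $\|P\|_F\le\kappa D$, they also give $d\le\kappa^6$. We make no assumption on the size or density of a subsample.

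\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $\log n\le M\le cn$ and $T\le c\,\Psi(M)$, with $\Psi$ as in \eqref{eq:law}. Then every $(T,M)$-algorithm, even with a free anchor, satisfies
\[
\inf_{P\in\mathcal P(\rho,\kappa)}\prob\Big(\|\hat P-P\|_F\le\tfrac1{10}\|P\|_F\Big)=o(1).
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
There is $C=C(\kappa)$ such that the following holds. Let $n\rho\ge\log^2n$ and $1\le M\le1/\rho$. Then \texttt{CollideSub} uses at most $\Gamma^CM$ bits of memory and $\Gamma^Cn\rho^{-3/2}M^{-1/2}$ operations. With probability $1-o(1)$, uniformly over $P\in\mathcal P(\rho,\kappa)$,
\[
\|\hat P-\hat P_{\ASE}\|_{\max}\le\frac{\rho}{\log n}
\qquad\text{and}\qquad
\|\hat P-P\|_F\le\frac{C}{\log n}\,\|P\|_F .
\]
If $n\rho\ge n^a$ for a fixed $a>0$, the resource bounds and the Frobenius bound can be achieved without a read-only random string.
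\end{theorem}

Let $T^*(M)$ be the least $T$ for which some $(T,M)$-algorithm has relative Frobenius error at most $1/10$ with probability at least $1/2$, for every $P\in\mathcal P(\rho,\kappa)$. Combining Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper} at memory parameter $\min\{M/\Gamma^C,1/\rho\}$ gives the whole curve.

\begin{corollary}\label{cor:curve}
There is $C=C(\kappa)$ such that, for $n\rho\ge\log^2n$ and $\Gamma^C\le M\le cn$,
\[
c\,\Psi(M)\le T^*(M)\le\Gamma^{C}\,\Psi(M).
\]
\end{corollary}

\begin{remark}
\textbf{Size of the anchor.} Let $\rho=n^{-\alpha}$ and $M=n^{\mu}$ with $\alpha,\mu\in(0,1)$. Up to polylogarithmic factors, $T^*=n^{1+\alpha+(\alpha-\mu)_+/2}$. The running time of \texttt{PredSub} is therefore attainable exactly when $\mu\ge\alpha$. If $\mu<3\alpha-2$, any successful algorithm makes polynomially more probes than $A$ has entries.
\end{remark}

\begin{remark}
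\textbf{Sparse storage.} Suppose that a query returns the first neighbor of $i$ after a given index. A step of a walk then takes at most $L=\Gamma^{O(1)}$ queries, so \texttt{CollideSub} needs only $\Gamma^{O(1)}\rho\,\Psi(M)$ of them. Conversely, in model \eqref{eq:sbm} no row has a run of $10\rho^{-1}\log n$ zeros, with probability $1-o(1)$. Each query can then be simulated by that many probes and $O(\log n)$ extra bits. Since Theorem~\ref{thm:lower} is proved in this model, $\Omega(\rho\,\Psi(M)/\log n)$ queries are necessary. The curve keeps its shape and its corner.
\end{remark}

\subsection{The optimal trade-off under weak signal}

The condition number in \eqref{eq:sbm} is about $1/\epsilon$, so Assumption~\ref{ass2} fails as $\epsilon\to0$. In this regime the edges found by an algorithm can contain many cycles and still say little about the labels. A different lower bound is needed.

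\begin{theorem}\label{thm:weaklower}
For each $\gamma\in(0,1)$ there is $c>0$ such that the following holds in model \eqref{eq:sbm}. Let $\log n\le M\le n/\log^3n$ and
\[
T\le\frac{c\,n}{\log^7n}\,\max\Big\{m_*,\ \frac{m_*^2}{M+1/\rho}\Big\}.
\]
Then every $(T,M)$-algorithm, even with a free anchor, has overlap at most $\gamma$ with probability $1-o(1)$.
\end{theorem}

\begin{theorem}\label{thm:weakupper}
In model \eqref{eq:sbm}, let $\max\{1/\rho,\ m_*^2\log^{14}n/n\}\le M\le m_*$. Then \texttt{TwoHopSub} uses $O(M\log^2n)$ bits and $O(nm_*^2M^{-1}\log^{12}n)$ probes and arithmetic operations. It returns $\hat\sigma=\pm\sigma$ with probability $1-o(1)$.
\end{theorem}

\begin{remark}
\textbf{Two exponents.} Up to logarithms, the condition $M\ge m_*^2/n$ says that the running time is at most $n^2$. Theorems~\ref{thm:weaklower} and~\ref{thm:weakupper} therefore match throughout the sublinear-time part of the range $1/\rho\le M\le m_*$. There time scales as $M^{-1}$, whereas below the corner in Corollary~\ref{cor:curve} it scales as $M^{-1/2}$.
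\end{remark}

Theorem~\ref{thm:weaklower} also applies beyond time $n^2$. This gives an analogue, for coarse eigenvector approximation, of the cubic time--space bound of \citet{abrahamson1991} for solving linear systems exactly.

\begin{corollary}\label{cor:eig}
Consider symmetric $n\times n$ matrices with zero diagonal and other entries $\pm1$, whose largest eigenvalue is at least ten times the modulus of every other eigenvalue. Suppose that on each such input, with probability at least $1/2$, a $(T,M)$-algorithm writes the coordinates of a vector whose cosine with the leading eigenvector is at least $0.99$ in modulus. If $\log n\le M\le n/\log^3n$, then $TM\ge cn^3/\log^7n$ for an absolute constant $c>0$.
\end{corollary}

\section{Discussion}\label{sec:disc}

For well-conditioned networks, a summary of about $1/\rho$ bits is necessary for estimation at the speed of \texttt{PredSub}, whatever the summary contains and however it is used. With less memory, collision search gives essentially the smallest possible slowdown.

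The results have three limits. First, the upper bounds identify the optimal exponents, but their logarithmic overheads are large, and we report no numerical experiments. Second, below $M=1/\rho$ we have not determined the trade-off when the contrast or the target error is polynomially small. Third, the lower bounds use the fact that the algorithm writes $n$ records that it cannot reread. They give no information on two-sample testing, where the output is a single bit.

\clearpage
\appendix
\section{Appendix}
\numberwithin{equation}{section}

We first collect known results and prove the lemmas. We also use the standard inequalities of Weyl, Davis--Kahan, Hoeffding, Azuma and Bernstein.

\begin{result}[Chernoff bounds]\label{res:chernoff}
Let $X$ be a sum of independent Bernoulli variables with $\E X\le\mu$. Then $\prob(X\ge2\mu)\le e^{-\mu/3}$, and $\prob(X\ge x)\le2^{-x}$ for $x\ge6\mu$.
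\end{result}

\begin{result}[\citealp{lei2015}, Theorem 5.2]\label{res:LR}
If $\Delta\ge\log n$ and $n\max_{ij}P_{ij}\le\Delta$, then $\|A-\E A\|\le C\sqrt\Delta$ with probability at least $1-1/n$, for an absolute constant $C$.
\end{result}

Since $P-\E A$ is diagonal with entries in $[0,1]$, the same bound holds for $\|A-P\|$.

\begin{result}[\citealp{wedin1973}]\label{res:wedin}
If $X$ and $Y$ have the same size and rank, then $\|X^+-Y^+\|\le2\|X^+\|\,\|Y^+\|\,\|X-Y\|$.
\end{result}

Lemmas~\ref{lem:segment}--\ref{lem:weak} serve the lower bounds, which are proved in model \eqref{eq:sbm}. A \emph{$(q,k)$-tree} is a deterministic decision tree that makes at most $q$ probes and then names a set $I$ of at most $k$ vertices, with guesses $\hat\sigma_i\in\{\pm1\}$ for $i\in I$. Its \emph{score} is $\Sigma=\sum_{i\in I}\hat\sigma_i\sigma_i$. The first lemma adapts the argument of \citet{borodin1982} to outputs that may contain errors.

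\begin{lemma}\label{lem:segment}
Let $q\ge1$ and $1\le k\le n$ be integers, let $\beta,\gamma\ge0$, and let $\mathcal G$ be an event independent of the random string. Suppose that every $(q,k)$-tree satisfies $\prob(\mathcal G\cap\{\Sigma>\beta|I|+\gamma k\})\le\delta$. If $T\le nq/k$, then every $(T,M)$-algorithm with a free anchor has overlap at most $\beta+3\gamma$, except with probability $\prob(\mathcal G^c)+2^{M+1}\delta$.
\end{lemma}

\begin{proof}
Fix the random string. From each of the $2^M$ states, run the algorithm until it has made $q$ probes, written $k$ records, or halted. If a vertex receives several records, keep the first. This defines $2^M$ trees that do not depend on the input. Apply the hypothesis to each tree and to its negation. Outside an event of the stated probability, all of them satisfy $|\Sigma|\le\beta|I|+\gamma k$.

Cut the actual run into consecutive segments by the same rule. Whatever the initial state, each segment is an execution of one of these trees. There are at most $T/q+n/k+1\le3n/k$ segments, and their sets $I$ partition $[n]$. Adding the scores gives $|\langle\hat\sigma,\sigma\rangle|\le\beta n+3\gamma n$.
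\end{proof}

We generate \eqref{eq:sbm} as follows. Each pair $e=\{i,j\}$ is \emph{open} with probability $2\rho$, independently of everything else. Given $\sigma$, the pairs carry independent signs $Y_e$ with mean $\epsilon\sigma_e$, where $\sigma_e=\sigma_i\sigma_j$. Set $A_e=1$ if and only if $e$ is open and $Y_e=1$. We let a probe reveal whether the pair is open and, if so, its sign. This only strengthens a tree. We may assume that a tree never repeats a probe. Let $O$ be the graph of open pairs, and let $H\subseteq O$ be the set of open pairs probed. Each probe is open with probability $2\rho$ given the past, so Result~\ref{res:chernoff} gives
\begin{equation}\label{eq:edges}
\prob(|H|\ge h)\le2^{-h}\qquad\text{whenever }h\ge12\rho q .
\end{equation}

\begin{lemma}\label{lem:forest}
Let $\gamma\in(0,1)$ and $c=\gamma^2/480$. If $q\le(c/\rho)\max\{k,\sqrt{k/\rho}\}$, then every $(q,k)$-tree satisfies $\prob(\Sigma>\epsilon|I|+\gamma k)\le3e^{-ck}$.
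\end{lemma}

\begin{proof}
Put $\zeta=\gamma^2/8=60c$ and $h=12c\max\{k,\sqrt{k/\rho}\}$. By \eqref{eq:edges}, $|H|<h$ except with probability $e^{-ck}$. Call a probe \emph{inner} if both of its endpoints lie on open pairs found earlier. The open pairs found by the other probes form a forest $H_0$. We claim that $|H\setminus H_0|\le\zeta k$ except with probability $2e^{-ck}$.

If $k\ge1/\rho$, the claim follows from $h\le\zeta k$. Suppose that $k<1/\rho$. When $|H|<h$ there are at most $2h^2$ inner probes. The number of open pairs among the first $\lfloor2h^2\rfloor$ inner probes is dominated by a binomial variable with mean at most $4\rho h^2=576c^2k\le\zeta k/6$. Result~\ref{res:chernoff} proves the claim.

Condition on a transcript with $|H\setminus H_0|\le\zeta k$. This fixes $I$ and the guesses. The posterior of $\sigma$ is $\nu(\sigma)\propto\prod_{e\in H}(1+\epsilon Y_e\sigma_e)$. Define $\nu_0$ in the same way from $H_0$. Every factor lies in $[1/2,3/2]$, so $\nu\le3^{\zeta k}\nu_0$.

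Root the components of $H_0$ and list the vertices with parents before children. Under $\nu_0$, the conditional mean of each label given the earlier ones is $0$ or $\pm\epsilon$. Azuma's inequality gives $\nu_0(\Sigma>\epsilon|I|+\gamma k)\le e^{-\gamma^2k/2}$. The same event therefore has $\nu$-probability at most $3^{\zeta k}e^{-\gamma^2k/2}\le e^{-ck}$.
\end{proof}

For weak signals we need to control the effect of choosing probes from the signs already seen. The next inequality does this. It is related to the revealment inequality of \citet{schramm2010} and to the Fourier growth bounds of \citet{tal2020} and \citet{sherstov2021}. We write $\prob_0$ and $\E_0$ for the law of independent uniform signs.

\begin{lemma}\label{lem:fourier}
Let a decision tree on signs $(Y_e)$ read the set $H$ of variables and output $f\in\{0,\pm1\}$. For a set $F$ of variables, put $\hat f(F)=\E_0\big[f\prod_{e\in F}Y_e\big]$ and $w(F)=\prob_0(f\ne0,\ F\subseteq H)$. Then, for $0<\alpha\le1/2$ and with $0/0=0$,
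\[
\sum_F\Big(\frac\alpha4\Big)^{|F|}\frac{\hat f(F)^2}{w(F)^{1-\alpha}}\le\prob_0(f\ne0).
\]
\end{lemma}

\begin{proof}
Unread signs are uniform given the leaf, so $|\hat f(F)|\le w(F)$. Put $\theta=\alpha/4$ and $\beta=1-\alpha$. We use induction on the depth. Equality holds for a single leaf.

Let the root read $e$. For $F\not\ni e$, let $a_\pm$ and $w_\pm$ be the values of $\hat f(F)$ and $w(F)$ in the two subtrees. Then
\[
\hat f(F)=\frac{a_++a_-}2,\qquad \hat f(F\cup\{e\})=\frac{a_+-a_-}2,\qquad w(F)=w(F\cup\{e\})=w:=\frac{w_++w_-}2 .
\]
It suffices to prove
\begin{equation}\label{eq:twopoint}
\frac{(a_++a_-)^2+\theta(a_+-a_-)^2}{4w^\beta}\le\frac12\Big(\frac{a_+^2}{w_+^\beta}+\frac{a_-^2}{w_-^\beta}\Big),
\end{equation}
since we can then multiply by $\theta^{|F|}$ and sum over $F\not\ni e$.

We may assume $w>0$. Write $w_\pm=w(1\pm x)$, $u=(1+x)^\beta$, $v=(1-x)^\beta$ and $y_\pm=a_\pm/w_\pm^{\beta/2}$. In the variables $y_\pm$, inequality \eqref{eq:twopoint} holds provided that both eigenvalues of
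\[
Q=\frac12\begin{pmatrix}(1+\theta)u&(1-\theta)\sqrt{uv}\\(1-\theta)\sqrt{uv}&(1+\theta)v\end{pmatrix}
\]
are at most one. The binomial series gives $(u+v)/2\le1-\alpha\beta x^2/2\le1-\theta x^2$. Also $uv=(1-x^2)^\beta\ge1-x^2$ and $\det Q=\theta uv$. Hence $\tr Q\le1+\theta<2$ and
\[
\det(I-Q)=1-\tr Q+\theta uv\ge1-(1+\theta)(1-\theta x^2)+\theta(1-x^2)=\theta^2x^2\ge0 .
\]
So $I-Q$ is positive semidefinite, as required.
\end{proof}

For an edge set $F$, let $\partial F$ be its set of odd-degree vertices. For $\lambda>0$ define
\[
\Phi(H,I)=\sum_{F\subseteq H:\ \partial F\subseteq I}\lambda^{|F|}.
\]
The next lemma bounds $\Phi$ simultaneously for all small subgraphs of $O$. Its first step is the usual discrepancy bound for random graphs, as in \citet{feige2005}.

\begin{lemma}\label{lem:paths}
There are an absolute constant $C_2\ge1$ and an event $\mathcal G$, determined by $O$ and of probability $1-o(1)$, on which the following holds. Let $H\subseteq O$ have at most $h$ edges, let $|I|\le k\le n$, and put $R=C_2\sqrt{h(\rho+1/k)\log^3n}$. Then $\log\Phi(H,I)\le\lambda h$. If $\lambda R\le1/2$, then also $\log\Phi(H,I)\le11\lambda Rk$.
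\end{lemma}

\begin{proof}
Let $e_O(U,V)$ count the ordered adjacent pairs in $U\times V$. There are at most $n^{2v}$ pairs of nonempty sets with $|U|\le|V|=v$. By Result~\ref{res:chernoff} and a union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:disc}
e_O(U,V)\le24\rho|U||V|+16\max\{|U|,|V|\}\log n\qquad\text{for all }U,V .
\end{equation}
Let $\mathcal G$ be this event. The first claim follows from $\Phi\le(1+\lambda)^h$. It implies the second when $h<k$, because then $h\le\sqrt{hk}\le Rk$. So assume $h\ge k$.

\emph{Splitting high degrees.} Let $\Delta=\lceil h/k\rceil\le2h/k$. Replace each vertex of degree $j>\Delta$ in $H$ by $\lceil j/\Delta\rceil\le2j/\Delta$ copies, and share its edges among them so that each copy has degree at most $\Delta$. This gives a simple graph $H'$ with the same edges. There are at most $4h/\Delta\le4k$ copies. Let $\mathcal T$ consist of all copies and all unsplit vertices of $I$, so that $|\mathcal T|\le5k$.

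\emph{The spectral norm.} Mapping copies to their originals is injective on ordered adjacent pairs and does not increase the size of a set. Hence \eqref{eq:disc} also holds for $H'$. For $|U|\le|V|$ we get
\begin{align*}
e_{H'}(U,V)&\le\min\{2h,\,24\rho|U||V|\}+\min\{\Delta|U|,\,16|V|\log n\}\\
&\le R_0\sqrt{|U||V|},\qquad R_0:=7\sqrt{h\rho}+4\sqrt{\Delta\log n}.
\end{align*}
Identify $H'$ with its adjacency matrix, which has at most $5n$ rows. Let $x\ge0$ be a unit vector with sorted entries $x_{(1)}\ge x_{(2)}\ge\cdots$ and level sets $U_s=\{i:x_i>s\}$. Since $x=\int_0^\infty\one_{U_s}\,ds$,
\[
x^\top H'x\le R_0\Big(\int_0^\infty\sqrt{|U_s|}\,ds\Big)^2
=R_0\Big(\sum_jx_{(j)}\big(\sqrt j-\sqrt{j-1}\big)\Big)^2\le R_0\sum_{j\le5n}\frac1j .
\]
By the Perron--Frobenius theorem, $\|H'\|\le R$ if $C_2$ is large enough.

\emph{Counting.} If $\partial F\subseteq I$, then the odd-degree vertices of $F$ in $H'$ lie in $\mathcal T$. Thus $F$ is an edge-disjoint union of cycles of $H'$ and of paths of $H'$ with both ends in $\mathcal T$. It follows that $\Phi\le\prod_\pi(1+\lambda^{|\pi|})$, where $\pi$ ranges over all such cycles and paths. Using $\tr(H'^\ell)\le2hR^{\ell-2}$,
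\[
\log\Phi\le\sum_{\ell\ge1}\lambda^\ell\,\one_{\mathcal T}^\top H'^\ell\one_{\mathcal T}+\sum_{\ell\ge3}\lambda^\ell\tr(H'^\ell)
\le(5k+2h\lambda^2)\sum_{\ell\ge1}(\lambda R)^\ell .
\]
Finally $h\lambda^2\le kR^2\lambda^2\le k/4$, so the right side is at most $11\lambda Rk$.
\end{proof}

\begin{lemma}\label{lem:weak}
For each $\gamma\in(0,1)$ there is $c>0$ such that the following holds for $k\le n$. Put
\[
h=ck\max\Big\{\frac1{\epsilon^2\log n},\ \frac1{\epsilon^4(1+k\rho)\log^5n}\Big\}.
\]
If $q\le h/(12\rho)$, then every $(q,k)$-tree satisfies $\prob(\mathcal G\cap\{\Sigma>\gamma k\})\le2^{-h}+2e^{-\gamma^2k/12}$, where $\mathcal G$ is the event of Lemma~\ref{lem:paths}.
\end{lemma}

\begin{proof}
Modify the tree so that it stops with $I=\emptyset$ rather than read more than $h$ signs. By \eqref{eq:edges}, this changes its output with probability at most $2^{-h}$. Now condition on a graph $O$ for which $\mathcal G$ holds. The tree becomes a decision tree on $(Y_e)_{e\in O}$ that reads a set $H$ of at most $h$ signs, and $\sigma$ is still uniform.

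Put $\alpha=1/(4\log n)$, $\theta=\alpha/4$, $\lambda=e\epsilon^2/\theta=16e\epsilon^2\log n$ and $\zeta=\gamma^2/6$. If the first term attains the maximum in $h$, then $\lambda h=16eck$. Otherwise $\lambda R=16eC_2\sqrt c$. In both cases Lemma~\ref{lem:paths} gives $\Phi(H,I)\le e^{\zeta k}$ at every leaf, provided that $c$ is small.

For $J\subseteq[n]$, let $f_J$ equal $\prod_{i\in J}\hat\sigma_i$ if $J\subseteq I$ and $0$ otherwise. Let $w_J(F)=\prob_0(J\subseteq I,\ F\subseteq H)$. Given $\sigma$, the signs have density $\prod_{e\in O}(1+\epsilon Y_e\sigma_e)$ with respect to $\prob_0$. The average of $\prod_{i\in J}\sigma_i\prod_{e\in F}\sigma_e$ over $\sigma$ is $1$ if $\partial F=J$ and $0$ otherwise. With $z=\gamma/3$, expanding both products therefore gives
\[
\Xi:=\E\prod_{i\in I}(1+z\hat\sigma_i\sigma_i)=\sum_{F\subseteq O}z^{|\partial F|}\epsilon^{|F|}\hat f_{\partial F}(F).
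\]
By the Cauchy--Schwarz inequality,
\[
\Xi^2\le\Big(\sum_Jz^{2|J|}\sum_F\theta^{|F|}\frac{\hat f_J(F)^2}{w_J(F)^{1-\alpha}}\Big)\Big(\sum_F(\epsilon^2/\theta)^{|F|}\,w_{\partial F}(F)^{1-\alpha}\Big).
\]
By Lemma~\ref{lem:fourier}, the first factor is at most $\sum_Jz^{2|J|}\prob_0(J\subseteq I)\le e^{z^2k}$. For the second, comparing $w$ with $n^{-4|F|}$ shows that $w^{1-\alpha}\le e^{|F|}(w+n^{-4|F|})$ for all $w\in[0,1]$. So the second factor is at most
\[
\E_0\,\Phi(H,I)+(1+\lambda n^{-4})^{n^2}\le3e^{\zeta k}.
\]
Hence $\Xi\le2e^{(z^2+\zeta)k/2}$. If $\Sigma>\gamma k$, the product defining $\Xi$ is at least $e^{(z\gamma-z^2)k}$, because $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Markov's inequality now bounds the conditional probability of $\Sigma>\gamma k$ by $2e^{-\gamma^2k/12}$.
\end{proof}

The last lemma concerns Algorithm~\ref{alg:trial}.

\begin{lemma}\label{lem:trial}
Fix $A$ and $\mathcal B$. Suppose that, given any tag, each value of a sample has probability at most $\mu$. For $s\in[k]$, let $\theta_s$ be the probability that two independent samples have tags $0$ and $s$, in this order, and a common value in $\mathcal B$. Then
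\[
(1-1/k-10kt^2\mu)\,(kt)^2\theta_s\le\prob(Z_s=1)\le(kt)^2\theta_s .
\]
\end{lemma}

\begin{proof}
Draw an array of independent samples with cells $(i,u)\in[k]\times[2t]$. Generate the chains column by column: for $u=1,\dots,2t$ and $i=1,\dots,k$, give the point $z^i_{u-1}$ the sample in cell $(i,u)$, unless it already has one. This produces the correct joint law. If $Z_s=1$, then two cells in the first $t$ columns have tags $0$ and $s$ and a common value in $\mathcal B$. A union bound gives the upper estimate.

For $i\ne j$ and $u,w\le t$, consider the event that
\begin{itemize}
\item[(a)] cells $(i,u)$ and $(j,w)$ have tags $0$ and $s$ and a common value in $\mathcal B$; and
\item[(b)] no other pair of cells with equal values includes a cell in row $i$, a cell in row $j$, or a cell with tag $s$.
\end{itemize}
These $k(k-1)t^2$ events are disjoint, and (a) has probability $\theta_s$. Condition on the two cells in (a). At most $8kt^2$ other pairs meet row $i$ or row $j$. Each contains an unconditioned cell, so its values agree with probability at most $\mu$. There are at most $4k^2t^2$ ordered pairs outside these rows. For each, the first tag is $s$ and the values agree with probability at most $\mu/(2k)$. So (b) fails with conditional probability at most $10kt^2\mu$.

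It remains to check that (a) and (b) imply $Z_s=1$. A chain can reach a value only through a point that received a cell with that value. By (b) and induction along the two rows, chains $i$ and $j$ use their own cells up to $(i,u)$ and $(j,w)$, and they first meet there. They then follow a common path made of values of later cells in these two rows. This path has no repeated point, and no other chain meets chain $i$ or chain $j$. Hence the search from chain $j$ stops at $t'=w+t-u\le2t$ on the endpoint $z^i_t$, and the rerun finds $(u,w)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Draw $P$ from \eqref{eq:sbm} with $\epsilon=1/2$. With probability $1-o(1)$ we have $\langle\one,\sigma\rangle=o(n)$. The nonzero eigenvalues of $P$ are then $(1+o(1))D$ and $(1/2+o(1))D$, so $P\in\mathcal P(\rho,\kappa)$. It therefore suffices to show that the algorithm succeeds with probability $o(1)$ under this prior.

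On success, since $\|P\|_F^2\le\frac94n^2\rho^2$, some column $j$ satisfies $\sum_i(\hat P_{ij}-P_{ij})^2\le\frac9{400}n\rho^2$. Put $\hat\sigma_i=\sign(\phi(y_i,y_j)-\rho)$, with ties broken arbitrarily. This differs from $\sigma_i\sigma_j$ only if $|\hat P_{ij}-P_{ij}|\ge\rho/2$, which holds for at most $0.09n$ indices $i$. So the overlap is at least $0.82$. The record $y_j$ is a function of $A$, $P$ and the random string, so it may be added to the free anchor. We obtain a $(T,2M)$-algorithm that has overlap at least $0.82$ whenever the original algorithm succeeds.

Let $c_0$ be the constant of Lemma~\ref{lem:forest} for $\gamma=1/10$. Take $k=\lceil3M/c_0\rceil$ and $q=\lfloor(c_0/\rho)\max\{k,\sqrt{k/\rho}\}\rfloor$. If $c$ is small enough, then $k\le n$ and
\[
\frac{nq}k\ge\frac{c_0n}{2\rho}\max\{1,(k\rho)^{-1/2}\}\ge c\,\Psi(M)\ge T .
\]
Apply Lemma~\ref{lem:segment} with $\beta=1/2$ and the sure event as $\mathcal G$. The overlap exceeds $0.8$ with probability at most $2^{2M+1}\cdot3e^{-3M}\le6e^{-M}\le6/n$. \qed

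\subsection{Proof of Theorem~\ref{thm:upper}}

In this proof $K$ denotes any quantity of the form $C^r$, where $C$ depends only on $\kappa$ and not on $C_1$. Since $r\le6\log n/\log D$, we have $K=\Gamma^{O(1)}$. The choice of parameters gives $b\le n$, $2\kappa\le\omega\le6\kappa$, $m\le k\le b/m$, and $b/(4m)\le kt^2\le b/m$.

\emph{Step 1: powers of $A$.} By Results~\ref{res:chernoff} and~\ref{res:LR}, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
\text{each vertex has at most $L$ neighbors in each bucket, and }\|A-P\|\le C\sqrt D .
\end{equation}
Fix such an $A$. By Weyl's inequality, $A/D$ has $d$ eigenvalues of modulus in $[1/(2\kappa^2),2\kappa]$, and the others have modulus at most $C/\sqrt D$. Let the diagonal matrix $\Lambda$ hold the former, let $U$ hold their orthonormal eigenvectors, and let $u_i^\top$ be the $i$th row of $\sqrt n\,U$. Then $(\hat P_{\ASE})_{ij}=\rho\,u_i^\top\Lambda u_j$. For $r\le\ell\le4r$,
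\begin{equation}\label{eq:lowrank}
\big|G^{(\ell)}_{ij}-u_i^\top\Lambda^\ell u_j\big|\le n(C/\sqrt D)^{r}\le K/n .
\end{equation}
With $E=A-P$ we have the identity $A^\ell=E^\ell+\sum_{j=0}^{\ell-1}A^jPE^{\ell-1-j}$. The symmetric matrices $A$ and $E$ have absolute row sums at most $7\kappa D$, and $\|P\|_{\max}\le\kappa\rho$. Hence
\begin{equation}\label{eq:bounded}
0\le G^{(\ell)}_{ij}\le K/n+\ell(7\kappa)^\ell\le K\qquad(r\le\ell\le4r).
\end{equation}
As $r$ is even, $G^{(r)}_{ii}\ge(2\kappa^2)^{-r}\|u_i\|^2$. Thus $\|u_i\|\le K$ for all $i$.

\emph{Step 2: the collision estimates.} By \eqref{eq:good}, a walk of length $\ell$ from $v$ into $\mathcal B$ ends at $y\in\mathcal B$ with probability exactly
\[
\frac{(A^\ell)_{vy}}{L(LB)^{\ell-1}}=\frac Bn\,\omega^{-\ell}G^{(\ell)}_{vy}.
\]
By \eqref{eq:bounded}, Lemma~\ref{lem:trial} applies with $\mu=K/b$. Averaging over $\mathcal B$ and using $G^{(\ell)}G^{(\ell')}=nG^{(\ell+\ell')}$ gives
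\[
(kt)^2\,\E\theta_s=\frac{(kt)^2}{4k}\cdot\frac1B\cdot\frac{B^2}{n^2}\,\omega^{-\ell-\ell'}\sum_{y\in[n]}G^{(\ell)}_{v_0y}G^{(\ell')}_{v_sy}=\chi\,G^{(\ell+\ell')}_{v_0v_s}.
\]
Therefore $|\E Z_s/\chi-G^{(\ell+\ell')}_{v_0v_s}|\le K/m$. Also $\chi\ge1/(Km)$. By Hoeffding's inequality, the average of $m^5$ trials is within $m^{-2}$ of $\E Z_s$, except with probability $2e^{-2m}$. Since $m\ge\log^2n$, a union bound shows that, with probability $1-o(1)$, every estimate in Algorithm~\ref{alg:main} has error at most $K/m$. This union bound allows the same random blocks to be reused for all batches and anchors.

\emph{Step 3: the embedding.} Let $W$ have rows $m^{-1/2}u_{a_j}^\top$. Then $\E W^\top W=I_d$ and $\E\|W^\top W-I_d\|_F^2\le K/m$. So the eigenvalues of $W^\top W$ lie in $[1/2,2]$, except with probability $K/m$. Put
\[
g_i=W\Lambda^{2r}u_i,\qquad N=W\Lambda^{4r-1}W^\top .
\]
The matrix $N$ has rank $d$, and its nonzero eigenvalues have modulus at least $2\tau$. Moreover $N^+=(W^+)^\top\Lambda^{1-4r}W^+$, so
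\[
g_i^\top N^+g_j=u_i^\top\Lambda u_j .
\]
By Step 2 and \eqref{eq:lowrank}, $\|\hat g_i-g_i\|\le K/m$ and $\|\hat N-N\|\le K/m$. Take $C_1$ large enough that the last bound is below $\tau$. Then $\hat N_\tau$ has rank $d$ and $\|\hat N_\tau-N\|\le K/m$. Result~\ref{res:wedin} gives $\|\hat N_\tau^+-N^+\|\le K/m$. Since $\hat P_{ij}=\rho\,\hat g_i^\top\hat N_\tau^+\hat g_j$ and $\|g_i\|\le K$, we conclude that $\|\hat P-\hat P_{\ASE}\|_{\max}\le\rho K/m$. For $C_1$ large, every term $K/m$ above is at most $1/\log n$. This proves the entrywise bound.

For the Frobenius bound, note that $\|\hat P_{\ASE}-P\|_F\le2\sqrt{2d}\,\|A-P\|\le C\sqrt D$. Combine this with $\|P\|_F\ge D/\kappa$ and $\sqrt D\ge\log n$.

\emph{Step 4: resources.} A trial evaluates $f$ at most $O(kt)=O(\sqrt{kb})$ times. Each evaluation takes $O(rb)$ probes and at most one lookup in a sorted table of $k$ endpoints. There are $O(m^6n/k)$ trials. The total number of operations is thus $\Gamma^{O(1)}nb^{3/2}k^{-1/2}$. The algorithm stores the table and $O(km+m^2)$ numbers. Each number needs $\Gamma^{O(1)}$ bits, because rounding errors of size $1/n$ are absorbed in Step 3. The stated bounds follow from $b\le\Gamma^{O(1)}/\rho$ and $M/(2m)\le k\le2mM$.

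\emph{Step 5: removing the random string.} Let $D\ge n^a$, so that $\Gamma=O(\log n)$. Each uniform choice can be made from $O(\log n)$ bits, with total variation error $o(1)$ overall. With the reuse noted in Step 2, the string has length $n_0=\Gamma^{O(1)}/\rho$. If $\kappa\rho>1/2$, draw these $\Gamma^{O(1)}$ bits once and keep them in memory.

Otherwise, reserve an $n_0\times b$ submatrix of $A$ with disjoint row and column sets. This is possible because $n_0+b=o(n)$. Use the parities of its rows as the random bits, and treat the reserved entries as zero for all other purposes. The parities are independent of each other and of the modified matrix. Each has bias at most $(1-2\rho/\kappa)^b\le e^{-2\log^2n/\kappa}$, so together they are within $o(1)$ of uniform in total variation. Reading one costs $b$ probes, which changes the running time by a factor $\Gamma^{O(1)}$.

With probability $1-o(1)$, the reserved submatrix has row and column sums at most $\Gamma^{O(1)}\le\sqrt D$. The modified matrix then still satisfies \eqref{eq:good}. This is the only property of $A$ used in Steps 1--3, so the Frobenius bound holds. \qed

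\subsection{Proof of Theorem~\ref{thm:weaklower}}

Apply Lemma~\ref{lem:weak} with $\gamma/3$ in place of $\gamma$, with $k=\lceil M\log^2n\rceil\le n$, and with $q=\lfloor h/(12\rho)\rfloor$. Then $h\ge c'M\log n$ for some $c'=c'(\gamma)>0$. So $q\ge1$, and the probability in that lemma is at most $e^{-2M}$ for large $n$. Since $1+k\rho\le2(1+M\rho)\log^2n$,
\[
\frac{nq}k\ge\frac{nh}{24\rho k}\ge\frac{cn}{\log^7n}\max\Big\{\frac1{\epsilon^2\rho},\ \frac1{\epsilon^4\rho(1+M\rho)}\Big\}\ge T
\]
for a small enough $c=c(\gamma)$. Lemma~\ref{lem:segment} with $\beta=0$ shows that the overlap exceeds $\gamma$ with probability at most $\prob(\mathcal G^c)+2^{M+1}e^{-2M}=o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:weakupper}}

We use the notation of Section~\ref{sec:twohop}. The hypotheses give $1/\rho\le k\le2m_*$ and $k\le N\le2n/\log^2n$, so the intervals fit in $[n]$. There are $O(n/k+\log n)=O(n/k)$ products, each of cost $O(Nk)$, for a total of $O(nN)$. Each stored number results from $O(\log n)$ matrix multiplications, so exact arithmetic needs $O(\log^2n)$ bits per number. This proves the resource bounds.

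Condition on $\sigma$, and put $\ell=\log^2n$. For nonzero $g\in\R^U$, let $x(g)=\langle g,\sigma_U\rangle/(|U|\,\|g\|_\infty)$. Let $U$ and $V$ be disjoint with $|U|\ge1/\rho$. Let $g$ be independent of $\bar A_{V,U}$, with $x(g)>0$, and scale it so that $\|g\|_\infty=1$. Put
\[
g'=\bar A_{V,U}\,g\big/\sqrt{\rho|U|},\qquad y=x(g)\sqrt{|U|/m_*}.
\]
Then $\E g'_v=y\sigma_v$. The entries of $A$ have variance at most $3\rho/2$. By Bernstein's inequality, except with probability $2(n+1)e^{-\ell}$,
\[
\|g'\|_\infty\le y+\ell,\qquad \langle g',\sigma_V\rangle/|V|\ge y-\ell/\sqrt{|V|}.
\]
On this event,
\begin{equation}\label{eq:step}
y\sqrt{|V|}\ge2\ell\quad\Longrightarrow\quad x(g')\ge\tfrac14\min\{1,y/\ell\}.
\end{equation}
Every multiplication in \texttt{TwoHopSub} uses entries on which its input vector does not depend. So \eqref{eq:step} holds for all of them simultaneously with probability $1-o(1)$.

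Because $k$ is odd, $|\langle\one,\sigma_{S_0}\rangle|\ge\sqrt k/\log n$ with probability $1-O(1/\log n)$. Replacing $\sigma$ by $-\sigma$ if necessary, we may assume $x(g_0)\ge1/(\sqrt k\log n)$.

Suppose that $x=x(g_j)\ge1/(\sqrt k\log n)$, and recall that $\sqrt{Nk}\ge m_*\log^6n$. In the multiplication from $S_j$ to $W_j$ we have $y=x\sqrt{k/m_*}\le\ell$ and $y\sqrt N\ge\frac12\log^5n\ge2\ell$. By \eqref{eq:step}, the multiplication from $W_j$ to $S_{j+1}$ then has parameter
\begin{equation}\label{eq:second}
y'\ge\frac{y}{4\ell}\sqrt{N/m_*}\ge\frac x4\log^4n .
\end{equation}
Thus $y'\sqrt k\ge2\ell$, and \eqref{eq:step} gives $x(g_{j+1})\ge\min\{1/4,2x\}$. It follows that $x(g_J)$ and $x(g_{J+1})$ are both at least $1/4$.

In the final prediction for a vertex $i$, \eqref{eq:second} gives $y'\ge\frac1{16}\log^4n\ge2\ell$. Applying \eqref{eq:step} with $V=\{i\}$ shows that $\hat\sigma_i=\sigma_i$. \qed

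\subsection{Proof of Corollary~\ref{cor:eig}}

Take $\rho=1/2$ and $\epsilon=C_0/\sqrt n$ in \eqref{eq:sbm}, and give the algorithm the matrix $X=2A-\one\one^\top+I_n$. Then $X-\epsilon\sigma\sigma^\top=2(A-P)+I_n$. By Result~\ref{res:LR}, this difference has norm at most $C\sqrt n$ with probability $1-o(1)$, while $\|\epsilon\sigma\sigma^\top\|=C_0\sqrt n$. Let $C_0$ be a large constant. By the Weyl and Davis--Kahan inequalities, $X$ then has the required gap, and its leading eigenvector has cosine at least $0.99$ with $\pm\sigma$.

When the algorithm succeeds, its output $\hat v$ makes an angle $\vartheta\le2\arccos(0.99)$ with $\sigma$ or $-\sigma$, say with $\sigma$. The squared distance from $\sigma$ to the ray through $\hat v$ is $n\sin^2\vartheta<0.08n$. Each coordinate at which $\hat v$ does not have the sign of $\sigma$ contributes at least $1$ to this distance. So writing the signs of $\hat v$ gives overlap at least $0.84$ with probability at least $1/2-o(1)$. Theorem~\ref{thm:weaklower}, with $\gamma=1/2$ and $m_*=2n/C_0^2$, now gives $T\ge cn^3/(M\log^7n)$. \qed

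\end{document}
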